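\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amsfonts,mathtools,bbm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\HH}{\mathcal{H}_{L,\boldsymbol{m}}}
\newcommand{\herm}{h_{\mathrm{ERM}}}
\newcommand{\muL}{\mu_{\mathrm{L}}}
\newcommand{\muR}{\mu_{\mathrm{R}}}

\title{Error Bounds for Neural Network Change-Point Detection\\ via Elementary Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be trained on labelled series to decide whether a new series contains a change in mean. The main theorem of Li, Fearnhead, Fryzlewicz and Wang bounds the error rate of the resulting classifier. Its proof combines an analysis of CUSUM statistics on a grid with the VC-dimension bound for deep ReLU networks, which rests on real algebraic geometry. We give a short proof from first principles. The statistical step reduces to one identity for the difference between the first and last blocks of the series. The labellings that a network can produce are counted by maximising a polynomial and counting monomials, and Markov's inequality turns this count into the error bound. The result has explicit constants and is sharper by a logarithmic factor. We also show that a condition on the first layer, used in the original proof but omitted from the statement, cannot be dropped.

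\medskip
\noindent{\small\textbf{\textit{Keywords---}} Change-points; Classification; Empirical risk minimisation; Neural networks; Sign patterns}
\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding whether a data sequence contains a change-point is usually done with a test statistic designed for a particular model. \citet{li2024} proposed to learn the decision rule from labelled examples instead, using a neural network. Their main result, Theorem~4.3 in the numbering of the arXiv version that we follow throughout, concerns a change in the mean of a Gaussian series of length $n$. For a network with $L$ hidden layers trained on $N$ series, it bounds the misclassification error by an exponentially small testing error plus a term of order $L\sqrt{n/N}$, up to logarithms.

Much of the work behind that theorem is done by two cited results. The first is the bound of \citet{bartlett2019} on the Vapnik--Chervonenkis (VC) dimension of deep networks. It depends on a form of the sign-pattern theorem of \citet{warren1968}, whose textbook proof uses the theorems of B\'ezout and Sard \citep[Chapters~7 and~8]{anthony1999}. The second is a generalisation bound in terms of the VC dimension \citep[Corollary~3.4]{mohri2012}, obtained from McDiarmid's inequality, Rademacher complexity and the lemmas of Massart and Sauer. Recent work on convolutional detectors also proceeds through the VC dimension \citep{xu2026}, and we know of no other proof of the theorem.

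This paper asks how much of that theory the result needs. We show that it follows from four short lemmas, all proved here. Apart from calculus and linear algebra, we use only the inequalities of Jensen and Markov and the Gaussian tail bound.

Two observations make this possible. First, the theorem does not need the sharpness of Warren's bound. For a network with $p$ parameters we can afford to lose a factor $p^p$ in every layer, and a bound that crude has a two-paragraph proof. Second, the conclusion does not mention the CUSUM test, so we may compare the trained network with any convenient classifier. We choose one whose statistics leave out the middle of the series. Their means do not depend on where in the middle the change lies, so there is no CUSUM profile to analyse.

The ingredients have precedents. The end-block statistics are those of \citet[equation~(6)]{liu2021}, who scan them over a dyadic grid. We use a grid of ratio $\sqrt2$, which meets both the node budget and the exponent of \citet{li2024}, and we borrow from the latter the way of writing a scan as a network. Counting labellings one layer at a time is due to \citet{bartlett1998}, building on \citet{goldberg1995}, and is also the scheme of \citet{bartlett2019}. Our count of sign patterns is a stripped-down form of the critical point method \citep[see][]{basu2006}. Its perturbation by even powers is used in polynomial optimisation \citep{hanzon2003,jibetean2005}, and its final dimension count is in the spirit of the treatment of zero patterns by \citet{ronyai2001}. Symmetrisation with a second sample goes back to \citet{vapnik1971}, and its combination with exponential moments is standard \citep[e.g.][]{devroye2001}. Our contribution is to select and shorten these arguments so that they give a complete elementary proof.

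As for notation, $[n]$ stands for $\{1,\ldots,n\}$, $\ind\{\cdot\}$ is an indicator, $\|\cdot\|$ is the Euclidean norm and $|S|$ is the size of a set $S$. The function $\sigma(y)\coloneqq\max(y,0)$ acts on vectors coordinate by coordinate. We always assume $n\geq2$. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Neural networks and their labellings}\label{sec:nn}

We use the same networks as \citet{li2024}. Let $L\geq1$, let $\bs m=(m_1,\ldots,m_L)$ be positive integer widths, and put $m_0=n$ and $m_{L+1}=1$. Given matrices $W_r\in\R^{m_{r+1}\times m_r}$ and biases $\bs b_r\in\R^{m_r}$, an input $\bs x\in\R^n$ is classified by
\[
\bs z_1=W_0\bs x-\bs b_1,\qquad
\bs z_{r+1}=W_r\sigma(\bs z_r)-\bs b_{r+1}\quad(r\in[L]),\qquad
h(\bs x)=\ind\{\bs z_{L+1}>0\}.
\]
The last bias $\bs b_{L+1}$ is a scalar threshold, required to be positive. We write $\HH$ for the set of these classifiers. The weights and biases together form a vector $\bs\theta\in\R^p$, where
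\[
p\coloneqq\sum_{r=1}^{L+1}m_r(m_{r-1}+1).
\]

Let $\Pi(M)$ be the largest number of labellings $(h(\bs x_1),\ldots,h(\bs x_M))$, $h\in\HH$, of any $M$ fixed inputs. To bound it, we start with polynomials.

\begin{lemma}\label{lem:signs}
Let $q_1,\ldots,q_M$ be real polynomials on $\R^p$ of degree at most $d$. As $\bs\theta$ ranges over $\R^p$, the pattern $(\ind\{q_i(\bs\theta)>0\})_{i\in[M]}$ takes at most $(2Md+1)^p$ values.
\end{lemma}

Once we know which nodes are active in the earlier layers, the input to each node of the next layer is a polynomial in $\bs\theta$. One application of Lemma~\ref{lem:signs} per layer therefore gives the following count.

\begin{lemma}\label{lem:count}
For every $M\geq1$, we have $\Pi(M)\leq(Mp^2)^{(L+1)p}$.
\end{lemma}

\section{An end-block classifier is a neural network}\label{sec:block}

The data model is also that of \citet{li2024}. For $B>0$, let $\Theta(B)$ consist of the triples $(\tau,\muL,\muR)\in[n-1]\times\R^2$ such that
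\[
\muL=\muR\qquad\text{or}\qquad|\muL-\muR|\sqrt{\tau(n-\tau)}/n>B.
\]
A triple is drawn from an arbitrary prior $\pi_0$ on $\Theta(B)$. With independent noise $\bs\xi\sim N_n(0,I_n)$, the series and its label are
\begin{equation}\label{eq:model}
\bs X=\bs\mu+\bs\xi,\qquad Y=\ind\{\muL\neq\muR\},
\end{equation}
where $\mu_i=\muL$ for $i\leq\tau$ and $\mu_i=\muR$ for $i>\tau$. The risk of a classifier is $R(h)\coloneqq\mathbb P(h(\bs X)\neq Y)$.

For an integer $1\leq t\leq n/2$, define the unit vector $\bs u_t$ by
\[
\bs u_t^\top\bs x=\frac{(x_1+\cdots+x_t)-(x_{n-t+1}+\cdots+x_n)}{\sqrt{2t}}.
\]
If the two blocks lie on opposite sides of the change, that is, if $t\leq\min(\tau,n-\tau)$, then
\begin{equation}\label{eq:identity}
\bs u_t^\top\bs\mu=(\muL-\muR)\sqrt{t/2}.
\end{equation}
Set $K\coloneqq\lfloor\log_2n\rfloor$, $\gamma\coloneqq B\sqrt{n/12}$ and $T\coloneqq\{\lceil2^{j/2}\rceil:j=0,\ldots,2K-1\}\cap[1,n/2]$, and define
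\[
h_0(\bs x)\coloneqq\ind\Bigl\{\sum_{t\in T}\sigma\bigl(|\bs u_t^\top\bs x|-\gamma\bigr)>0.05\gamma\Bigr\}.
\]
The term $0.05\gamma$ is there only because the output threshold has to be positive.

\begin{lemma}\label{lem:block}
If $m_1\geq4K$, then $h_0\in\HH$. Under model~\eqref{eq:model}, $R(h_0)\leq2Ke^{-nB^2/24}$.
\end{lemma}

\section{Generalisation error of the trained classifier}\label{sec:main}

Let the training set $\mathcal D$ consist of $N$ independent copies $(\bs X^{(i)},Y^{(i)})$ of $(\bs X,Y)$, and let
\[
L_N(h)\coloneqq\frac1N\sum_{i=1}^N\ind\{h(\bs X^{(i)})\neq Y^{(i)}\}.
\]
We write $\herm$ for any minimiser of $L_N$ over $\HH$. Its error on a fresh pair is $R(\herm)=\mathbb P(\herm(\bs X)\neq Y\mid\mathcal D)$. The number of labellings controls the gap between $L_N$ and $R$ directly.

\begin{lemma}\label{lem:deviation}
Let $\delta\in(0,1)$. Whatever the distribution of $(\bs X,Y)$, with probability at least $1-\delta$,
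\[
\sup_{h\in\HH}|L_N(h)-R(h)|\leq s\coloneqq\sqrt{\frac{2\log\{2\Pi(2N)/\delta\}}{N}}.
\]
\end{lemma}

We can now state the main result. Part~(b) is Theorem~4.3 of \citet{li2024}.

\begin{theorem}\label{thm:main}
Consider model~\eqref{eq:model} with any $B>0$ and any prior $\pi_0$ on $\Theta(B)$. Let $L\geq1$, $m_1\geq4\lfloor\log_2n\rfloor$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every empirical risk minimiser satisfies the following.
\begin{enumerate}
\item[(a)] With no further condition on the widths,
\begin{equation}\label{eq:explicit}
R(\herm)\leq2\lfloor\log_2n\rfloor e^{-nB^2/24}+\sqrt{\frac{8(L+1)p\log(2Np^2)+8\log(2/\delta)}{N}}.
\end{equation}
\item[(b)] Suppose that $N\geq2$ and that $m_rm_{r+1}=O(n\log n)$ for $0\leq r\leq L-1$, or merely that $p=O(Ln\log n)$. Then
\begin{equation}\label{eq:target}
R(\herm)\leq2\lfloor\log_2n\rfloor e^{-nB^2/24}+C\sqrt{\frac{L^2n\log^2(Ln)\log N+\log(1/\delta)}{N}},
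\end{equation}
where $C$ depends only on the constant implied by the $O(\cdot)$ condition.
\end{enumerate}
\end{theorem}

The proof gives~\eqref{eq:target} with $\log(n)\log(LnN)$ in place of $\log^2(Ln)\log N$. The saving comes from not converting the count of labellings into a VC dimension and back, and it could also be extracted from the growth function bound of \citet{bartlett2019}.

Two conditions in part~(b) are implicit in the original. There the width condition is printed for $r\in[L-1]$ only, which leaves out the $nm_1$ weights of the first layer. The original proof, however, takes the total number of weights $W^*=\sum_{r=0}^Lm_rm_{r+1}$ to be $O(Ln\log n)$. Since $W^*\leq p\leq2W^*$, this is exactly our assumption. The other condition, $N\geq2$, keeps $\log N$ from vanishing. The next lemma, which plays no part in the proof of the theorem, shows that both are needed.

\begin{lemma}\label{lem:necessary}
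Fix $L\geq1$ and $B=1$, and let $\pi_0$ give equal mass to $(\lfloor n/2\rfloor,0,0)$ and $(\lfloor n/2\rfloor,0,3)$.
\begin{enumerate}
\item[(a)] If $\bs m=(3n,1,\ldots,1)$ and $N=n^2$, then almost surely some empirical risk minimiser has risk at least $1/4$.
\item[(b)] If $N=1$, then for any widths some empirical risk minimiser has risk $1/2$.
\end{enumerate}
\end{lemma}

The widths in~(a) satisfy the printed conditions, yet for fixed $C$ and $\delta$ the right-hand side of~\eqref{eq:target} tends to zero as $n\to\infty$. In~(b) it tends to zero as $n\to\infty$ and $\delta\to1$. Bound~\eqref{eq:explicit} remains valid without either condition.

\section{Discussion}\label{sec:discussion}

Like the original proof, ours exhibits one good network and then shows that training does nearly as well. The difference lies in what each step requires. Table~\ref{tab:compare} compares the two, including the arguments behind the results that the original cites.

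\begin{table}[ht]
\caption{\label{tab:compare}Ingredients of the two proofs.}
\centering\small
\begin{tabular}{p{0.16\textwidth}p{0.45\textwidth}p{0.28\textwidth}}
\toprule
Step & \citet{li2024} and the results cited there & This paper\\
\midrule
A good network & Piecewise formula for the CUSUM mean, its monotonicity, and bounds on two endpoint ratios & Identity~\eqref{eq:identity}\\
\addlinespace
Sign patterns & Warren-type bound, through connected components and the theorems of B\'ezout and Sard & Maximising one polynomial and counting monomials\\
\addlinespace
Labellings & Product over layers, weighted AM--GM, inversion to a VC dimension, Sauer's lemma & Product over layers\\
\addlinespace
Deviation & Symmetrisation, McDiarmid's inequality, Rademacher complexity, Massart's lemma & Symmetrisation and one exponential moment\\
\bottomrule
\end{tabular}
\end{table}

Normality enters the proof of Theorem~\ref{thm:main} only in the last line of the proof of Lemma~\ref{lem:block}. For any other noise distribution, including dependent or heavy-tailed noise, the theorem holds with its first term replaced by $\sum_{t\in T}\mathbb P(|\bs u_t^\top\bs\xi|>\gamma)$. As in the original, the result concerns exact minimisers of the empirical 0--1 loss, and it does not say whether a training algorithm will find one.

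\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The proof of Lemma~\ref{lem:signs}}

We attach to each pattern its own critical point of a single polynomial, and then count these points. Let $S\subset\R^p$ contain exactly one point for each pattern that occurs. Choose $\eta>0$ smaller than every positive number among the $q_i(\bs w)$, $i\in[M]$, $\bs w\in S$. Then the numbers $q_i(\bs w)-\eta$ are non-zero, and their signs determine $\bs w\in S$. Put $k\coloneqq2Md+1$ and
\[
Q(\bs\theta)\coloneqq A\prod_{i=1}^M\bigl(q_i(\bs\theta)-\eta\bigr)^2,\qquad
F(\bs\theta)\coloneqq Q(\bs\theta)-\frac1{k+1}\sum_{j=1}^p\theta_j^{k+1},
\]
with $A>0$ so large that $F>0$ on $S$. Since $k+1$ is even and $\deg Q<k$, we have $F\leq Q$, and $F(\bs\theta)\to-\infty$ as $\|\bs\theta\|\to\infty$. Hence, for each $\bs w\in S$, $F$ attains its maximum over the closed set
\[
\bigl\{\bs\theta:(q_i(\bs\theta)-\eta)(q_i(\bs w)-\eta)\geq0\text{ for all }i\in[M]\bigr\}.
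\]
At a maximiser, $Q\geq F\geq F(\bs w)>0$, so all $M$ inequalities are strict. The maximiser is therefore an interior point, and different $\bs w$ give different maximisers. We obtain a set $V$ of $|S|$ points at which $\nabla F=0$, that is,
\begin{equation}\label{eq:critical}
\theta_j^k=\frac{\partial Q}{\partial\theta_j}(\bs\theta)\qquad\text{for all }j\in[p]\text{ and }\bs\theta\in V.
\end{equation}

The right-hand side of~\eqref{eq:critical} has degree less than $k$. So a monomial divisible by some $\theta_j^k$ agrees on $V$ with a polynomial of lower total degree. By induction on the degree, every polynomial agrees on $V$ with a linear combination of the $k^p$ monomials whose exponents are all less than $k$. Every real function on $V$ is the restriction of a polynomial, because $\prod_{\bs v'\in V\setminus\{\bs v\}}\|\bs\theta-\bs v'\|^2$ is non-zero at $\bs v$ and zero on the rest of $V$. Thus $k^p$ functions span the $|V|$-dimensional space $\R^V$, and $|S|=|V|\leq k^p$. \qed

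\subsection{The proof of Lemma~\ref{lem:count}}

Fix $M$ inputs. The \emph{state} of layer $r$ records, for each input, which of the $m_r$ coordinates of $\bs z_r$ are positive. Consider all $\bs\theta$ that produce given states in layers $1,\ldots,r-1$. For these $\bs\theta$, each application of $\sigma$ in those layers is multiplication by a known $0$ or $1$. Each layer raises the degree in $\bs\theta$ by at most one, so the $Mm_r$ coordinates in layer $r$ agree with fixed polynomials of degree at most $r$. By Lemma~\ref{lem:signs}, layer $r$ then has at most
\[
(2Mm_rr+1)^p\leq(Mp^2)^p
\]
possible states, where we used $p\geq2m_r$ and $p\geq2(L+1)\geq2r$. The state of layer $L+1$ is the labelling, so multiplying over $r\in[L+1]$ gives the claim. \qed

\subsection{The proof of Lemma~\ref{lem:block}}

Since $\sigma(|y|-\gamma)=\sigma(y-\gamma)+\sigma(-y-\gamma)$, the sum defining $h_0$ is the total output of $2|T|\leq4K$ first-layer nodes. It is non-negative, so one node in each later hidden layer passes it on unchanged. Giving all other nodes zero weight shows that $h_0\in\HH$.

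We claim that $h_0(\bs X)=Y$ whenever $\max_{t\in T}|\bs u_t^\top\bs\xi|\leq\gamma$. If $Y=0$, then $\bs u_t^\top\bs\mu=0$ for all $t\in T$, and the sum vanishes. If $Y=1$, let $\ell\coloneqq\min(\tau,n-\tau)$, so that $1\leq\ell\leq n/2<2^K$. Take the integer $j$ with $2^{j/2}\leq\ell<2^{(j+1)/2}$. Then $t\coloneqq\lceil2^{j/2}\rceil$ satisfies $\ell/\sqrt2<t\leq\ell$ and lies in $T$. By~\eqref{eq:identity} and $\ell\geq\tau(n-\tau)/n$,
\[
(\bs u_t^\top\bs\mu)^2>\frac{(\muL-\muR)^2\,\ell}{2\sqrt2}>\frac{nB^2}{2\sqrt2}=3\sqrt2\,\gamma^2>(2.05\gamma)^2.
\]
Hence $|\bs u_t^\top\bs X|>1.05\gamma$ and $h_0(\bs X)=1$, which proves the claim. Each $\bs u_t^\top\bs\xi$ is standard normal, so
\[
R(h_0)\leq\sum_{t\in T}\mathbb P(|\bs u_t^\top\bs\xi|>\gamma)\leq2Ke^{-\gamma^2/2}=2Ke^{-nB^2/24},
\]
as required. \qed

\subsection{The proof of Lemma~\ref{lem:deviation}}

Write $Z$ for the supremum in the lemma.\footnote{The suprema here are measurable, since they are unchanged if $\bs\theta$ is restricted to be rational. Indeed, raise the output threshold of $h$ by $2/j$, and then pass to rational parameters while changing $\bs z_{L+1}$ by less than $1/j$ on $\{\|\bs x\|\leq j\}$. The resulting classifiers converge pointwise to $h$ as $j\to\infty$.} Take an independent copy $(\tilde{\bs X}^{(i)},\tilde Y^{(i)})_{i\in[N]}$ of $\mathcal D$ and set
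\[
D_i(h)\coloneqq\ind\{h(\bs X^{(i)})\neq Y^{(i)}\}-\ind\{h(\tilde{\bs X}^{(i)})\neq\tilde Y^{(i)}\}\in[-1,1],
\]
so that $N\{L_N(h)-R(h)\}=\mathbb E\{\sum_iD_i(h)\mid\mathcal D\}$. Let $\varepsilon_1,\ldots,\varepsilon_N$ be independent uniform signs, independent of both samples. Then
\[
\mathbb Ee^{sNZ}\leq\mathbb E\sup_he^{s|\sum_iD_i(h)|}
=\mathbb E\sup_he^{s|\sum_i\varepsilon_iD_i(h)|}
\leq2\Pi(2N)(\cosh s)^N.
\]
The first step is Jensen's inequality. The second holds because swapping the $i$th pairs of the two samples preserves their joint law and reverses the sign of $D_i(h)$ for every $h$. For the third, condition on both samples. The vector $(D_i(h))_{i\in[N]}$ then takes at most $\Pi(2N)$ values; bound the supremum by the sum over these values, and use $e^{|y|}\leq e^y+e^{-y}$ and the independence of the signs.

Finally, $\cosh s\leq e^{s^2/2}$, so Markov's inequality gives $\mathbb P(Z>s)\leq2\Pi(2N)e^{-Ns^2/2}=\delta$. \qed

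\subsection{The proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:block}, $h_0\in\HH$. On the event of Lemma~\ref{lem:deviation}, every minimiser therefore satisfies
\[
R(\herm)\leq L_N(\herm)+s\leq L_N(h_0)+s\leq R(h_0)+2s.
\]
Bounding $R(h_0)$ by Lemma~\ref{lem:block} and $\Pi(2N)$ by Lemma~\ref{lem:count} gives~(a).

For~(b), the width condition implies $p\leq2\sum_{r=0}^Lm_rm_{r+1}=O(Ln\log n)$, because $m_Lm_{L+1}\leq m_{L-1}m_L$. Consequently,
\[
(L+1)p\log(2Np^2)+\log2=O\bigl(L^2n\log(n)\log(LnN)\bigr).
\]
Both $\log(Ln)$ and $\log N$ are at least $\log2>2/3$, so $\log(LnN)\leq3\log(Ln)\log N$. Together with $\log n\leq\log(Ln)$, this turns~\eqref{eq:explicit} into~\eqref{eq:target}. \qed

\subsection{The proof of Lemma~\ref{lem:necessary}}

The prior is supported on $\Theta(1)$, since $\tau(n-\tau)/n^2\geq2/9$ for $\tau=\lfloor n/2\rfloor$.

(a) We memorise the training set with thin slabs, following \citet{baum1988}. Split the inputs with label $1$ into at most $n$ groups of at most $n$ points. Through the $j$th group pass a hyperplane $\{\bs x:\bs a_j^\top\bs x=c_j\}$, with $\|\bs a_j\|=1$, chosen as a function of that group alone. Given the labels and these hyperplanes, the inputs with label $0$ are standard Gaussian. So almost surely there is $\eta\in(0,1/(2n)]$ such that each of them is at distance more than $\eta$ from every hyperplane. Define
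\[
h(\bs x)\coloneqq\ind\Bigl\{\sum_j\sigma\bigl(\eta-|\bs a_j^\top\bs x-c_j|\bigr)>\eta/2\Bigr\}.
\]
Since $\sigma(\eta-|y|)=\sigma(y+\eta)-2\sigma(y)+\sigma(y-\eta)$, this non-negative sum needs at most $3n$ first-layer nodes. Thus $h\in\HH$, and $L_N(h)=0$ by construction. For a fresh pair with $Y=1$, each $\bs a_j^\top\bs X$ is normal with unit variance given $\mathcal D$, so its density is below $1/2$. It follows that $\mathbb P(h(\bs X)=1\mid Y=1,\mathcal D)\leq n\eta\leq1/2$, and hence $R(h)\geq1/4$.

(b) Both constant classifiers belong to $\HH$. The one equal to $Y^{(1)}$ has empirical risk $0$ and risk $1/2$. \qed

\end{document}
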